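# Observability of a Time-Varying RC Circuit for All Bounded Element Waveforms Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which RLC circuits remain observable however their elements vary in time. The element values are smooth, vary independently, and lie between positive bounds that are not prescribed. If their derivatives of all orders are also bounded, it suffices to consider periodic variations. Nevertheless, no algorithm decides the question from the circuit diagram, even for RC circuits with voltmeters that are observable for all constant values. On a prescribed time interval the question has an exact sign test and is coNP-complete. For a benchmark circuit we compute the worst-case excitation time.

## I. Introduction

A network model has two ingredients: an interconnection, which is fixed, and element values, which may drift or be modulated. Properties that follow from the interconnection alone are especially useful, since they need to be checked only once.

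Ortega, Bobtsov, Castaños and Nikolaev [1] designed generalized parameter estimation-based observers (GPEBO) for linear time-varying (LTV) descriptor systems. Their design needs a rank condition and an *interval excitation* (IE) condition, the latter being a form of observability [2]. They apply it to a circuit from [3] with five time-varying elements. The rank condition holds there for all element values, whereas IE is checked by simulation for one choice of the five waveforms. This suggests a question: *which circuits satisfy the excitation condition no matter how their elements vary?*

The closest theory is strong structural observability, introduced in dual form in [4]. Reissig, Hartung and Svaricek [5] characterized combinatorially the zero patterns for which every LTV system is observable. Their test does not answer our question, because Kirchhoff's laws tie the matrix entries of a circuit together, and positivity and boundedness matter. Sign conditions have been studied for time-invariant controllability [6], for linear equations, where they lead to hard recognition problems [7], and for resistive circuits [8].

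Our main result is that no effective counterpart of the test in [5] exists for circuits. Undecidability is known for piecewise constant vector fields [9], hybrid automata with open constraints [10], and qualitative simulation [11]. Those models have switching logic or exact algebraic operations built in. Here the data are only a graph of resistors, capacitors and voltmeters, with no numerical parameters and no switches, and the waveforms that destroy observability are analytic and periodic. To our knowledge, the question has not been treated before.

Section II solves the benchmark. Section III gives the sign test and the reduction to periodic waveforms. Section IV proves undecidability, and Section V lists open problems. Two classical facts are stated in the Appendix.

**Notation.** We write $\mathbb R_+=[0,\infty)$, and *smooth* means $C^\infty$. The Moore–Penrose inverse of $A$ is $A^\dagger$. A *circulation* on a directed graph is a vector of edge currents that satisfies the current law at every vertex.

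## II. The Benchmark Circuit

### A. A motivating example

Put $\rho_k:=-R_k$, which is positive in the convention of [1]. The circuit is

$$
\begin{aligned}
&\tfrac{d}{dt}(C_1e_1)=i_{r_1}-i_{r_2}+i_v,\qquad \tfrac{d}{dt}(C_2e_2)=-i_l-i_{r_1},\qquad \tfrac{d}{dt}(Li_l)=e_2,\\
&\rho_1i_{r_1}=e_2-e_1,\qquad \rho_2i_{r_2}=-e_1,\qquad e_1=-u,\qquad y=i_l+i_v .
\end{aligned}
$$

A *hidden motion* is a nonzero solution with $u=0$ and $y=0$. Suppose that $\rho_1\in[\rho_-,\rho_+]$, $C_2\in[C_-,C_+]$ and $L\in[L_-,L_+]$, with positive bounds. Define

$$
z_-:=\frac{\rho_-C_-}{L_+},\quad z_+:=\frac{\rho_+C_+}{L_-},\quad
\bar L(z):=\min\Big\{L_+,\frac{\rho_+C_+}{z}\Big\},\quad
\bar C(z):=\min\Big\{C_+,\frac{zL_+}{\rho_-}\Big\}.
$$

**Proposition 1.** Over all smooth waveforms within these bounds, the supremum of the durations of hidden motions is

$$
T^*=\int_{z_-}^{z_+}\frac{dz}{2/\bar L(z)+z^2/\bar C(z)} .
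$$

*Proof.* Let $q=C_2e_2$, $\phi=Li_l$ and $z=\rho_1C_2/L$. For $u=0$ we have $y=i_l-e_2/\rho_1$, so $y=0$ means $q=z\phi$. The dynamics then read $\dot q=-2\phi/L$ and $\dot\phi=z\phi/C_2$. Hence a hidden motion exists on an interval if and only if

$$
\dot z=-\frac2L-\frac{z^2}{C_2} \tag{1}
$$

there. Since $z\in[z_-,z_+]$, $L\le\bar L(z)$ and $C_2\le\bar C(z)$, its duration is at most $T^*$.

Conversely, the values $L=\bar L(z)$, $C_2=\bar C(z)$ and $\rho_1=z\bar L(z)/\bar C(z)$ respect all the bounds. These constraints are linear in the logarithms. They are therefore preserved when $\ln\bar L$ and $\ln\bar C$ are mollified in the variable $\ln z$ with an even kernel, on a slightly smaller interval. Solving (1) with the mollified functions gives durations arbitrarily close to $T^*$. ∎

### B. Discussion

**D1** [*Relation with IE*] In the notation of [1], and without unknown parameters, the algebraic and output equations give the regressor

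$$
\Psi=(I-\mathcal A_b\mathcal A_b^\dagger)\,\mathrm{col}(A_{21},C_a)\,\Phi .
$$

A nonzero vector is annihilated by $\Psi$ on $[0,T]$ exactly when it is the initial value of a hidden motion. Thus IE, understood as $\int_0^T\Psi^\top\Psi\,dt>0$, is the absence of hidden motions. The full residual is needed: the formula in [1] retains only its output row, which vanishes for this circuit.

**D2** [*The simulated ranges*] The waveforms in [1] satisfy $\rho_1\in[2,6]$, $C_2\in[1,3]$ and $L\in[1,2]$. All smooth waveforms in these ranges give IE on every interval longer than

$$
T^*=\ln2+\sqrt3\big(\arctan(3\sqrt3)-\pi/3\big)+9\ln\tfrac{56}{55}\approx1.433 .
$$

**D3** [*The role of boundedness*] Constant values never satisfy (1), and bounded waveforms can satisfy it only for a finite time. The unbounded choice $L=4e^t$, $C_2=2e^{-t}$, $\rho_1=2e^t$ satisfies it forever.

## III. General Time-Varying Circuits

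### A. Problem formulation

A *circuit* is a finite connected graph of resistors, capacitors, inductors and known independent sources. Its outputs are integer linear combinations of branch voltages and currents. A voltmeter between two nodes is one such output.

**Assumption 1.** No loop consists only of voltage sources, and no cutset only of current sources.

By linearity we set the sources to zero. Let $x$ collect the capacitor charges and inductor fluxes. Let $e$ collect the capacitor voltages and inductor currents, and $f$ the capacitor currents and inductor voltages. Let $v,i$ be the resistor voltages and currents, and put $w=\mathrm{col}(e,f,v,i)$. By Assumption 1 the remaining source variables are linear functions of $w$. The circuit is therefore the descriptor system

$$
\dot x=f,\qquad e=D(t)x,\qquad i=G(t)v,\qquad w\in\mathcal K,\qquad y=Hw, \tag{2}
$$

where the subspace $\mathcal K$ expresses Kirchhoff's laws. Tellegen's theorem gives

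$$
e^\top f+v^\top i=0\qquad\text{for all }w\in\mathcal K. \tag{3}
$$

A *waveform* is a pair $(D,G)$ of smooth, positive, diagonal matrix functions on $\mathbb R_+$. It is *bounded* if the diagonal entries lie in $[1/K,K]$ for some $K$. It is *admissible* if, in addition, each derivative is bounded. Periodic waveforms and those of [1] are admissible.

A *hidden motion* is a smooth solution of (2) with $x\not\equiv0$ and $y\equiv0$. The circuit is *observable* for a waveform if it has no hidden motion on $\mathbb R_+$. An element is *active* at time $t$ if its component of $x(t)$ or $v(t)$ is nonzero. If an element is inactive on an open interval, all its variables vanish there.

**Lemma 1.** There is a smooth matrix function $\Lambda$ such that every solution of (2) satisfies $w=\Lambda(D,\dot D,G)x$.

*Proof.* Let $\mathcal E=\{e:w\in\mathcal K\}$, and let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. The linear map

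$$
\mathcal K\ni w\mapsto(e,\ i-Gv,\ \Pi Df)
$$

is injective. Indeed, on its kernel (3) gives $v=i=0$. Polarizing (3) then gives $f\perp\mathcal E$, so $f^\top Df=f^\top\Pi Df=0$.

Along a solution, $\dot e=\dot Dx+Df$ belongs to $\mathcal E$. The image of $w$ is thus $(Dx,0,-\Pi\dot Dx)$, and the Moore–Penrose inverse of the map yields $\Lambda$. ∎

In particular, $x$ obeys a linear ODE, and a hidden motion never vanishes. The initial values of zero-output solutions on $[0,T]$ form a subspace that decreases with $T$. Hence observability is equivalent to the absence of hidden motions on *some* interval $[0,T]$, as in D1.

### B. A prescribed interval

If $T$ is fixed before the waveform is chosen, there is a finite test in the spirit of [8].

**Proposition 2.** Fix $T>0$. Some admissible waveform has a hidden motion on $[0,T]$ if and only if there is $w\in\mathcal K\cap\ker H$ such that $e\ne0$ and, for all $k$,

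$$
\operatorname{sgn}v_k=\operatorname{sgn}i_k,\qquad e_k=0\ \Rightarrow\ f_k=0. \tag{4}
$$

*Proof.* Given such a $w$, keep it constant and put $x=\kappa e+tf$. For large $\kappa$, each $x_k$ has the sign of $e_k$ on $[0,T]$. The ratios $e_k/x_k$ and $i_k/v_k$, with $0/0$ read as $1$, extend to an admissible waveform.

Conversely, take a time $t\in(0,T)$ at which a hidden motion has the largest number of active elements. These stay active nearby, so the others stay inactive. Then $w(t)$ satisfies (4), and $e(t)\ne0$ by Lemma 1. ∎

### C. Periodic waveforms are the worst case

By Proposition 1, a circuit can have short hidden motions and still be observable for every bounded waveform. The next result identifies what a permanent loss of observability requires.

**Proposition 3.** Under Assumption 1 the following are equivalent.

(a) The circuit is observable for every admissible waveform.

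(b) It is observable for every periodic waveform.

(c) For every admissible waveform there are $T,\mu>0$ such that all solutions on $\mathbb R_+$ satisfy $\int_t^{t+T}|y|^2ds\ge\mu|x(t)|^2$ for all $t\ge0$.

*Proof.* Clearly (c)⇒(a)⇒(b). Suppose that (c) fails for some waveform. We construct a periodic waveform with a hidden motion. The first step is a limiting-systems argument, as in [12].

*Step 1: a recurrent hidden motion.* Consider all waveforms obeying the same bounds as the given one, on the values and on each derivative, together with their solutions normalized by $|x(0)|=1$. By Lemma 1 and the Arzelà–Ascoli theorem, they form a compact metrizable space under locally uniform convergence of all derivatives. Time shift followed by normalization is a continuous semiflow on this space.

Since (c) fails, the space contains points with $\int_0^k|y|^2dt\le1/k$ for every $k$. Its closed invariant subset of hidden motions is therefore nonempty, and contains a minimal set $\mathcal M$ by Fact 1. Choose a point of $\mathcal M$ with the largest number of active elements at time $0$. Denote its solution by $(x,w)$ and the set of these elements by $S$.

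Choose $\delta>0$ so that $S$ stays active on $[0,\delta]$. By recurrence there are $T_k\to\infty$ and $\lambda_k>0$ such that

$$
(x^k,w^k):=\lambda_k^{-1}(x,w)(T_k+\cdot)\ \to\ (x,w)\quad\text{uniformly on }[0,\delta].
$$

By maximality, the elements outside $S$ are inactive on $[0,\delta]$, and also on $[T_k,T_k+\delta]$ for large $k$.

*Step 2: the mismatch.* Let $\mathcal T$ be the open set of positive times near which all elements outside $S$ are inactive, and put

$$
F:=\operatorname{span}\{x(\tau)-x(\tau'):\tau,\tau'\in\mathcal T\}.
$$

Then $f(\tau)\in F$ on $\mathcal T$, and $x(T_k)-x(0)\in F$ by continuity.

We may assume that $x^k(0)-x(0)\in F$. This is immediate if $x(0)\in F$. Otherwise, take a linear functional $\ell$ that vanishes on $F$ and has $\ell(x(0))=1$. Then $1/\lambda_k=\ell(x^k(0))\to1$, and we may replace $\lambda_k$ by $1$.

*Step 3: corrections.* Choose $\tau_j'<\tau_j$ in $\mathcal T$ such that the vectors $x(\tau_j)-x(\tau_j')$ form a basis of $F$. Let $\chi_j$ be a smooth cutoff supported in $[\tau_j',\tau_j]$, equal to one except on two short end intervals contained in $\mathcal T$. If these are short enough, the vectors $\int\chi_jf\,dt$ still form a basis of $F$.

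Take disjoint closed intervals $J_j\subset(0,\delta)$ and increasing affine bijections $\theta_j:J_j\to[\tau_j',\tau_j]$. Define $\hat w_j=(\chi_jw)\circ\theta_j$, extended by zero. With a cutoff $\chi_0$ equal to one near $0$ and to zero near $\delta$, put

$$
\tilde w=\chi_0w^k+(1-\chi_0)w+\sum_jc_j\hat w_j,\qquad
\tilde x(t)=x^k(0)+\int_0^t\tilde f\,ds .
$$

Then $\tilde w$ takes values in $\mathcal K\cap\ker H$. The condition $\tilde x(\delta)=x(\delta)$ reads

$$
\sum_jc_j\int_0^\delta\hat f_j\,dt=x(0)-x^k(0)-\int_0^\delta\chi_0(f^k-f)\,dt .
$$

The right side lies in $F$ and tends to zero. So the equation has a solution, with $c_j\to0$ as $k\to\infty$.

*Step 4: closing the motion.* Fix a large $k$. For an element of $S$, the pair $(\tilde x_l,\tilde e_l)$ or $(\tilde v_l,\tilde i_l)$ is close to the original pair, and so has a smooth positive ratio. For an element outside $S$, the variables on $J_j$ are the corresponding components of

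$$
(c_j/\dot\theta_j)\,x\circ\theta_j\quad\text{and}\quad c_j\,w\circ\theta_j .
$$

They vanish near the ends of $J_j$ and outside these intervals. Thus every element law holds locally with a smooth positive coefficient.

Use $(\tilde x,\tilde w)$ on $[0,\delta]$ and $(x,w)$ on $[\delta,T_k]$. Continue to $\mathbb R_+$ by requiring that a shift by $T_k$ multiply the curve by $\lambda_k$. The curve is smooth at all junctions. A partition of unity on $\mathbb R/T_k\mathbb Z$ combines the local coefficients into a periodic waveform, for which the curve is a hidden motion. Hence (b) fails. ∎

**Remark 1.** For a single LTV system, observability is much weaker than uniform observability, and this gap motivates the use of GPEBO in [1], [2]. By (c), the gap disappears for circuits that are observable for all admissible waveforms.

## IV. Undecidability

**Proposition 4.** From a two-counter machine $\mathsf M$ one can compute a source-free RC circuit, whose sensors are voltmeters, with the following properties.

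(i) If $\mathsf M$ halts, some analytic periodic waveform has a periodic hidden motion.

(ii) If $\mathsf M$ does not halt, the circuit is observable for every bounded waveform.

(iii) In both cases it is observable for every constant waveform.

Consequently, observability for all waveforms of a class is undecidable for each class of bounded waveforms that contains the analytic periodic ones.

We first show that RC circuits can enforce logical constraints on signs. We then express a computation by such constraints.

### A. Sign systems and their realization

Let $\Gamma$ be a connected directed graph with edges $1,\dots,m$, loops and parallel edges being allowed. Each edge is marked *charge* or *flow*. A *run* is a $C^1$ function $q$ with values in $\mathbb R^m$ such that $\dot q(t)$ is a circulation. Its *reading* $\sigma$ is given by $\sigma_j=q_j$ on charge edges and $\sigma_j=\dot q_j$ on flow edges.

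A *clause* is a disjunction of inequalities of the form $\sigma_j>0$ or $\sigma_j<0$. Finitely many clauses define an open cone $U\subset\mathbb R^m$. We call $(\Gamma,U)$ a *sign system*.

**Lemma 2.** From a sign system one can construct, in polynomial time, a source-free RC circuit with voltmeters such that:

(i) a hidden motion on an interval, for a bounded waveform, yields a run on that interval whose reading stays in a compact subset of $U$;

(ii) a periodic run with reading in $U$ yields an analytic periodic waveform with a periodic hidden motion;

(iii) the circuit is observable for every constant waveform.

*Proof.* The *main nodes* are the ground $0$, nodes $a_j^+,a_j^-$ for $j=0,\dots,m$, and nodes $b_1,b_2,b_3$. We use the same symbols for their potentials. To *tie* two nodes is to place a voltmeter between them. The circuit has four parts.

- *Supply.* Capacitors join $b_1$ to $0$, to $b_2$ and to every $a_j^\pm$, and join $b_3$ to $0$. Resistors join $b_2$ to $0$, to $b_3$ and to every $a_j^\pm$, and join $b_3$ to $b_1$. Each of these two families is a spanning tree on the main nodes.

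- *Reference.* A new node is joined to ground by a capacitor and tied to $a_0^+$.

- *Probes.* A probe on a list of main nodes is a new node, joined to each of them by a resistor and tied to ground. We place a probe on $(a_j^+,a_j^-)$ for each $j\ge0$, and on $(a,a_0^+,a_0^-)$ for each main node $a\notin\{0,a_0^\pm\}$. Each clause also gets a probe. Its list consists of $a_0^-$, of $a_j^+$ for each literal $\sigma_j>0$, and of $a_j^-$ for each literal $\sigma_j<0$.

- *A copy of $\Gamma$.* One vertex is identified with $b_1$, and the others are tied to $b_1$. Edge $j$ is replaced by three elements in series. The outer two are capacitors. The middle one is a capacitor for a charge edge and a resistor for a flow edge. Its first terminal is tied to $a_j^+$ and its second to ground.

The circuit is connected, and every node that is not main is tied to a main node.

(i) In a hidden motion, tied nodes have equal potentials. A probe on $(u_1,\dots,u_r)$ therefore imposes

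$$
\sum_kg_k(t)u_k(t)=0, \tag{5}
$$

where the $g_k$ are its conductances. The reference capacitor has a constant charge $Q$, and its voltage is $a_0^+$. The probes on $(a_0^+,a_0^-)$ and $(a,a_0^+,a_0^-)$ bound every potential by a constant times $|Q|$. Hence $Q\ne0$, and we normalize to $Q=1$. Then $a_0^+$ and $-a_0^-$ have positive lower bounds. By (5), each clause has at every time a literal whose node potential exceeds a fixed positive constant.

The currents in the copy of $\Gamma$ obey the current law at every vertex other than $b_1$, hence form a circulation. Let $q_j$ be the charge of the middle capacitor on a charge edge, and any primitive of the current on a flow edge. The middle element and the probe on $(a_j^+,a_j^-)$ give

$$
\sigma_j=\kappa_j^+(t)a_j^+=-\kappa_j^-(t)a_j^-,
$$

with $\kappa_j^\pm$ between positive constants. Thus there are $\gamma_1,\gamma_2>0$ such that, at all times,

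$$
|\sigma_j|\le\gamma_2\ \text{ for all }j,\qquad\text{and each clause has a literal with margin at least }\gamma_1. \tag{6}
$$

These conditions define a compact subset of $U$. Both constants are computable from the circuit and an integer bound $K$ for the waveform.

(ii) We use three observations, in which all signals and element values are analytic with a common period. The first is the biasing device used in [13] to emulate circuit elements.

- **E1.** A capacitor whose voltage $u$ never vanishes can carry any current $\iota$ of zero mean. Take the capacitance $(\kappa+\int_0^t\iota\,ds)/u$, with $|\kappa|$ large and $\kappa$ of the sign of $u$.
- **E2.** A resistor whose voltage $u$ takes both signs can carry any prescribed mean current. Take the conductance $\exp(\lambda u)$. The mean of $u\exp(\lambda u)$ runs over $\mathbb R$ as the constant $\lambda$ does.
- **E3.** If a list $(u_k)$ contains a positive and a negative value at each time, then (5) can be satisfied. Take $g_k=\exp(\lambda(t)u_k)$, where $\lambda(t)$ is the unique root of $\sum_ku_k\exp(\lambda u_k)$. The root is analytic by the implicit function theorem.

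The Fejér means of a periodic run are runs and converge to it in $C^1$. Since $U$ is an open cone, we may assume that $q$ is a trigonometric polynomial of period $2\pi/\omega$ with $|\sigma_j|\le1$. Set

$$
a_0^\pm=\pm1,\quad a_j^\pm=\pm\sigma_j\ \ (j\ge1),\quad b_1=3,\quad b_2=2\sin\omega t,\quad b_3=3-2\sin\omega t .
$$

Give every other node the potential of the main node to which it is tied, so that all voltmeters read zero. It remains to choose element values for which the current law holds.

Give the reference capacitor and all middle elements the value one. The middle element of edge $j$ then carries $\dot q_j$, and by E1 the outer capacitors can carry the same current. Use equal conductances in the probes on $(a_j^+,a_j^-)$, and E3 in all other probes. The current law now holds at every node that is not main. Consequently, the currents that these branches draw from the main nodes sum to zero.

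Every supply resistor has a voltage taking both signs. Since these resistors form a spanning tree, E2 lets us cancel the mean current at every main node. The remaining currents have zero mean and zero sum. They are balanced by unique currents in the capacitor tree, which also have zero mean. No supply capacitor voltage vanishes, so E1 completes the construction.

(iii) For a constant waveform, (3) gives $\frac{d}{dt}(\frac12x^\top Dx)=-v^\top Gv$. In a hidden motion, a probe resistor attached to $a_0^+$ has a voltage bounded away from zero. The stored energy would eventually become negative, which is impossible. ∎

### B. Counter graphs

A *counter graph* is a finite simple bipartite graph with parts $V_0,V_1$ and distinguished vertices $\alpha_*\in V_0$, $\beta_*\in V_1$. Each edge $(\alpha,\beta)\in V_0\times V_1$ has a label $d(\alpha,\beta)\in\{0,1\}^2$. A vertex may carry a *guard*, either $n_j>0$ or $n_j<0$, with $j\in\{1,2\}$.

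A *configuration* is a pair $(\nu,n)$, where $\nu$ is a vertex and $n\in\mathbb Z^2$ satisfies its guard. A walk may pass, in either direction, between the configurations $(\alpha,n)$ and $(\beta,n+d(\alpha,\beta))$. It is *accepting* if it leads from $(\alpha_*,0)$ to a configuration with vertex $\beta_*$. Undirected moves are handled by an argument of Post [14].

**Lemma 3.** From $\mathsf M$ one can compute a counter graph, with $\alpha_*$ of degree one, that has an accepting walk if and only if $\mathsf M$ halts.

*Proof.* Extend $\mathsf M$ to integer counters by reading its test $c_j=0$ as $c_j\le0$. Encode the counters by $n_j=2c_j-1$, and put the instructions in $V_0$.

Represent each branch of an instruction by a new path of six edges to the next instruction. For an increment of $c_j$, label edges 3 and 5 by the $j$th unit vector. For a decrement, label edges 4 and 6 by it. All other labels on these paths are zero. The first interior vertex has the guard $n_j>0$ on a decrement branch and $n_j<0$ on a zero branch. Join a new vertex $\alpha_*$ to the initial instruction by a path of two edges, labeled $(0,0)$ and $(1,1)$. Join a new vertex $\beta_*$ to the halting instruction by an edge labeled $(0,0)$.

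A halting computation gives an accepting walk. Conversely, a shortest accepting walk never reverses inside one of the paths. It therefore connects the initial state of $\mathsf M$ to a halting state by forward and backward steps. Since $\mathsf M$ is deterministic, a state leads to a halt exactly when its successor does. So the initial state leads to a halt. ∎

### C. Counting with strict inequalities

Strict inequalities cannot hold a variable constant. We instead enclose each counter between two variables $\xi_j^-$ and $\xi_j^+$, which drift apart. The unit of counting is one stroke of a variable $p$ across an interval $[0,h]$.

Call a *cell* two parallel branches, one consisting of a charge edge followed by a flow edge, and the other of one flow edge. Given a counter graph, form $\Gamma$ by gluing the following pieces at a common vertex:

- a ring of two charge edges and four cells in series, all equally oriented;
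- two cycles, each made of one charge edge and one flow edge;
- one charge loop for each $\nu\in V_0\cup V_1$.

The reading of a run then consists of

$$
p,\ \ p-h;\qquad \xi_j^\pm,\ \ \dot\xi_j^\pm,\ \ \dot p-\dot\xi_j^\pm\ \ (j=1,2);\qquad \eta_k,\ \ \dot\eta_k\ \ (k=0,1);\qquad s_\nu,
$$

where $h$ is a constant. Conversely, any constant $h$ and any $C^1$ functions $p,\xi_j^\pm,\eta_k,s_\nu$ with a common period define a periodic run.

A vertex $\nu$ is *selected* if $s_\nu>0$ and $s_{\nu'}<0$ for all other $\nu'$ in its part. We say that the run is

- *at $\alpha\in V_0$* if $p\le0$ and $s_\alpha\ge0$;
- *at $\beta\in V_1$* if $p\ge h$ and $s_\beta\ge0$;
- *on the edge $(\alpha,\beta)$* if $0\le p\le h$ and $s_\alpha,s_\beta\ge0$.

The set $U$ is defined by five rules, with $j=1,2$.

**R1.** Either $p>0$ or $p<h$.

**R2.** If $p\le h$, a vertex of $V_0$ is selected. If $p\ge0$, a vertex of $V_1$ is selected. If $0\le p\le h$, the two ends of some edge are selected.

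**R3.** On an edge with label $d$, we have $\dot\xi_j^-<d_j\dot p<\dot\xi_j^+$. At a vertex other than $\alpha_*$, we have $\dot\xi_j^-<0<\dot\xi_j^+$.

**R4.** At $\alpha_*$, we have $\xi_j^-<0<\xi_j^+$. At a vertex with guard $n_j>0$, we have $\xi_j^->0$. At a vertex with guard $n_j<0$, we have $\xi_j^+<0$.

**R5.** If $\dot\eta_0\le0$, then $p<0$ and $s_{\alpha_*}>0$. If $\dot\eta_1\le0$, then $p>0$, $p>h$ and $s_{\beta_*}>0$.

Every hypothesis is a conjunction of weak sign conditions on the reading. Every conclusion is built from strict ones by conjunction and disjunction. The rules can therefore be rewritten effectively as finitely many clauses.

**Lemma 4.** Suppose that $\alpha_*$ has degree one.

(i) If a run on $\mathbb R_+$ has its reading in a compact subset of $U$, there is an accepting walk.

(ii) If there is an accepting walk, there is a periodic run with reading in $U$.

*Proof.* (i) Each of the two conclusions in R5 holds at arbitrarily late times. Otherwise the reading would eventually stay in a compact set on which some $\dot\eta_k$ is positive, and $\eta_k$ would be unbounded.

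So the run is at $\alpha_*$ with $p<0$ at some time, and at $\beta_*$ with $p>0$ at a later time $t_1$. In between, $p$ vanishes, and R1 gives $h>0$. Let $t_0$ be the last time before $t_1$ at which the run is at $\alpha_*$.

By R2, the selected vertices $\alpha(t)$ and $\beta(t)$ are defined and locally constant on $\{p\le h\}$ and $\{p\ge0\}$, respectively. Define

$$
n(t):=\frac1h\int_{[t_0,t]\cap\{0<p<h\}}d\big(\alpha(s),\beta(s)\big)\,\dot p(s)\,ds . \tag{7}
$$

During each excursion of $p$ into $(0,h)$ the selected edge is fixed. The excursion contributes $d$ to (7) if it crosses upward, $-d$ if it crosses downward, and zero otherwise. By uniform continuity there are finitely many crossings in $[t_0,t_1]$. Between crossings, either $p<h$ throughout or $p>0$ throughout, so only one vertex is visited. Thus the successive vertices and values of $n$ follow the moves of the counter graph from $(\alpha_*,0)$ to $\beta_*$.

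It remains to check the guards. By R3, $\dot\xi_j^-\le h\dot n_j\le\dot\xi_j^+$ almost everywhere on $[t_0,t_1]$. Together with R4 at $t_0$, this gives

$$
\xi_j^-<hn_j<\xi_j^+\quad\text{on }[t_0,t_1]. \tag{8}
$$

By R4, every guard encountered is satisfied.

(ii) Take a shortest accepting walk, of length $N$. Since $\alpha_*$ has degree one, the walk meets it only at the start. Follow the walk and then retrace it, obtaining vertices $\nu_0,\dots,\nu_{2N}$.

Put $h=1$ and $p=\frac12-\cos\pi t$. Choose smooth $2N$-periodic functions $s_\nu$ so that the run is at $\nu_k$ for $|t-k|\le\frac13$. Change the selection in $V_0$ only while $p>1$, and that in $V_1$ only while $p<0$. Then R1 and R2 hold.

Define $n$ by (7) with $t_0=0$. It vanishes at both ends of $I=[\frac13,2N-\frac13]$. On $I$, the lower bound that R3 imposes on $\dot\xi_j^+$ is piecewise continuous and equals $\dot n_j$ except at finitely many points. Choose a continuous function strictly above this bound whose integral exceeds that of the bound by less than $\frac14$. Let $\xi_j^+$ be its primitive with $\xi_j^+(\frac13)=\frac14$, and define $\xi_j^-$ symmetrically. Then

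$$
n_j-\tfrac12<\xi_j^-<n_j<\xi_j^+<n_j+\tfrac12\quad\text{on }I .
$$

Since $n$ is an integer vector at the vertices, the guard conditions in R4 hold. For $|t|<\frac13$, R3 imposes nothing. There we complete $\xi_j^+$ and $\xi_j^-$ to periodic $C^1$ functions, keeping them positive and negative, respectively.

Finally, take smooth $2N$-periodic functions with $\dot\eta_0>0$ outside $|t|<\frac13$ and $\dot\eta_1>0$ outside $|t-N|<\frac13$, modulo $2N$. Then R5 holds. ∎

### D. Proof of Proposition 4 and consequences

*Proof of Proposition 4.* Apply Lemma 2 to the sign system of the counter graph in Lemma 3. If $\mathsf M$ halts, Lemmas 3, 4(ii) and 2(ii) give (i). If a bounded waveform has a hidden motion on $\mathbb R_+$, Lemmas 2(i), 4(i) and 3 show that $\mathsf M$ halts, which proves (ii). Part (iii) is Lemma 2(iii). Undecidability follows from Fact 2. ∎

**Corollary 1.** For fixed $T>0$, it is coNP-complete to decide whether a circuit has no hidden motion on $[0,T]$ for any admissible waveform. This holds already for RC circuits with voltmeters.

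*Proof.* A hidden motion is certified by the sign pattern of the vector $w$ in Proposition 2, whose feasibility is a linear programming problem. For hardness, let $\Gamma$ have one charge loop for each variable of a Boolean formula in conjunctive normal form, and let the clauses of the formula define $U$. Then $U\neq\emptyset$ exactly when the formula is satisfiable. Every point of $U$ is the reading of a constant run, so Lemma 2(i) and (ii) give the reduction. ∎

**Corollary 2.** For an RC circuit with voltmeters that is unobservable for some admissible waveform, let $K^*$ be the least integer $K$ for which such a waveform exists with values in $[1/K,K]$. No computable function of the number of branches bounds $K^*$.

*Proof.* For the circuits above, (6) applied to R1 at a zero of $p$ gives $h\ge\gamma_1$. By (8), the accepting walk satisfies $|n_j|\le\gamma_2/\gamma_1$. A computable bound on $K^*$ would thus reduce halting to a search in a finite graph. ∎

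**Remark 2.** A high index plays no part in these results. In the nodal equations of a connected source-free RC circuit, the algebraic block is the conductance matrix compressed to the potentials with zero capacitor voltages, and it is positive definite. Hence the rank condition of [1, Assumption 1] holds. Nor is the obstruction specific to GPEBO. For the waveform in Proposition 4(i), the zero solution and a nonzero periodic solution give the same measurements, so no observer converges on both.

## V. Concluding Remarks and Future Research

For the benchmark of [1], excitation holds for all bounded waveforms, with the exact worst-case time $T^*$. For general circuits with admissible waveforms, any permanent loss of observability can be reproduced by a periodic waveform. Yet no algorithm can tell from the diagram whether such a waveform exists.

The reduction uses a number of voltmeters that grows with the machine, and it uses the freedom to choose the bounds of the waveform. We do not know whether the problem is decidable with a single sensor, or when numerical bounds on the elements are part of the data.

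## Appendix: Background Material

**Fact 1** (Birkhoff; see [15]). For a continuous semiflow on a compact metric space, every nonempty closed forward-invariant set contains a minimal such set. Every point of a minimal set belongs to its own $\omega$-limit set.

A *two-counter machine* is a finite deterministic program with counters $c_1,c_2$ and one halting instruction. Every other instruction has one of two forms: "increment $c_j$ and go to $l$", or "if $c_j=0$ go to $l$, otherwise decrement $c_j$ and go to $l'$".

**Fact 2** (Minsky [16, Ch. 14]). It is undecidable whether a two-counter machine started with both counters zero halts.
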